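\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Necessary and Sufficient Scanning Conditions\\ for Uniqueness in Spectral CT}
\author{Claude}
\date{Autonomous unpublished manuscript}

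\begin{document}
\maketitle

\begin{abstract}
We determine which parallel-beam scans identify the basis images in two-dimensional spectral computed tomography when every spectrum has its own set of views. Assume that any $D$ spectra separate the $D$ materials along a single ray, and that beam hardening is nondegenerate. Then smooth images are determined if and only if $D$ of the view sets have a common accumulation point. Images of any finite positive Sobolev regularity are determined if and only if the angular gap between the view sets dominates no nonzero trigonometric polynomial. For a dual-energy scan on two disjoint closed arcs, every smooth image shares its data with other smooth images arbitrarily close to it. This holds however weak the beam hardening is, although the monochromatic problem is injective. Moreover, without sign constraints, the weak closure of the solution set is exactly its convex relaxation. The counterexamples come from a convex integration scheme in the range of the Radon transform, which converges in $C^\infty$ when its coefficients are smooth.
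\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the uniqueness of solutions to the nonlinear equation
\begin{equation}\label{eq:problem}
K(f)=g
\end{equation}
of spectral computed tomography (CT). The unknown $f=(f_1,\dots,f_D)$ consists of the densities of $D\ge2$ basis materials in a bounded open set $\emptyset\ne\Omega\subset\R^2$. The object is scanned with $Q\ge D$ spectra, and spectrum $q$ is used for the views in a nonempty set $\Theta_q\subset\T:=\R/\pi\mathbb Z$. In the model of Alvarez and Macovski \cite{AM}, the components of $K$ are
\begin{equation}\label{eq:model}
K_q(f):=F_q(\Rad f)\big|_{\Theta_q\times\R},\qquad
F_q(x):=\ln\sum_{m=1}^M s_{qm}\exp(-b_m\cdot x).
\end{equation}
Here $\Rad$ is the Radon transform, the weights $s_{qm}\ge0$ satisfy $\sum_ms_{qm}=1$, and $b_m\in(0,\infty)^D$ lists the attenuation coefficients at energy $m$. Each $F_q$ is convex, and its failure to be linear is the beam hardening effect.

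When all the sets $\Theta_q$ coincide, one can first solve for $\Rad f$ ray by ray. Uniqueness then reduces to the injectivity of a map on $\R^D$, which may fail \cite{Le} and for which there are good criteria \cite{Al,BT,GPC23}. Many scans, however, measure different rays with different spectra. Examples are kVp switching, the partial scans of \cite{CZSXP}, and scans on two non-overlapping arcs \cite{CZXSP}. One-step algorithms invert \eqref{eq:problem} directly for such non-standard configurations. Gao, Pan and Chen \cite{GPC21} used the convexity of the forward operator to derive a family of primal-dual schemes, and obtained very accurate images from interlaced views. Their analysis identifies the limit with the true image under a rank condition, which they attribute to a sufficient scan. This raises the question of which scans are sufficient.

For monochromatic spectra the answer is classical. By a theorem of Smith, Solmon and Wagner \cite{SSW}, a set of views determines all compactly supported functions exactly when it is infinite. So if $Q=D$ and the $D$ attenuation vectors are independent, the scan is sufficient exactly when every $\Theta_q$ is infinite. The relative position of the view sets plays no role.

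Much less is known for polychromatic spectra. Gao and Chen \cite{GC} proved uniqueness in the continuous model when every spectrum is measured on all lines and the nonlinearity is small. Zhang and Chen \cite{ZC} treated inconsistent rays in the discrete model, under a smallness condition involving the least singular value of the Jacobian. Chen and Pananjady \cite{CP} found nearly sharp injectivity thresholds for designed measurement vectors, and noted that the case of line integrals is open. We know of no earlier result that decides uniqueness in \eqref{eq:model} even for two disjoint arcs.

In this work we answer the question for arbitrary view sets. Define the \emph{gap function}
\begin{equation}\label{eq:gap}
\gamma(\theta):=\min_{\#S=D}\ \max_{q\in S}\ \dist(\theta,\Theta_q),\qquad S\subset\{1,\dots,Q\},
\end{equation}
which says how far one must turn from $\theta$ to meet $D$ different spectra. Under two assumptions on the spectra, Theorem~\ref{thm:main} gives the following criteria for nonnegative images.
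\begin{itemize}
\item Smooth images are determined if and only if some direction is an accumulation point of $D$ of the sets $\Theta_q$.
\item For every $0<\kappa<\infty$, bounded images in $H^\kappa$ are determined if and only if no nonzero trigonometric polynomial $P$ satisfies $|P|\le\gamma$.
\end{itemize}
Thus an arbitrarily small amount of beam hardening changes the classical answer. For disjoint closed view sets, Theorem~\ref{thm:ghost} shows that uniqueness fails at every smooth image. It also shows that, without sign constraints, the solutions of \eqref{eq:problem} are weakly dense in the convex set $\{K(f)\le g\}$.

The sufficiency parts are short moment arguments, and the main work lies in the necessity. Limited-angle uniqueness rests on the moment conditions that every sinogram satisfies. A function that oscillates rapidly along the detector satisfies these conditions almost for free, while beam hardening converts the oscillation into a slowly varying term that we can prescribe. We use this term to cancel the remaining error, and iterate.

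Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:framework} presents the iteration and compares it with earlier constructions, and Section~\ref{sec:conv} establishes its convergence. The results on spectral CT are in Section~\ref{sec:appl}, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Let $\omega(\theta)=(\cos\theta,\sin\theta)$, and let $z=(\theta,p)$ denote the line $\{y:y\cdot\omega(\theta)=p\}$. A function on the space $Z$ of lines is a function on $\R^2$ with $u(\theta+\pi,-p)=u(\theta,p)$. We write $\|u\|_k:=\max_{|\alpha|\le k}\sup|\partial^\alpha u|$, and $B_r$ for the closed disk of radius $r$ about the origin. The Radon transform $\Rad w(z)$ is the integral of $w$ over $z$. By the slice theorem \cite{Na}, its Fourier transform in $p$ is $\widehat w(\sigma\omega(\theta))$. Hence
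\begin{equation}\label{eq:inverse}
\|w\|_k\le C_k\|\Rad w\|_{k+3}\qquad\text{if }\supp w\subset B_1 .
\end{equation}
For an integer $\ell\ge0$, put
\[
X_\ell(r):=\{\Rad\Delta^\ell w:\ w\in C^\infty(\R^2;\R),\ \supp w\subset B_r\}.
\]

\begin{proposition}[{Range theorem \cite[Chapter I]{He}}]\label{prop:range}
A smooth real function $u$ on $Z$ that vanishes for $|p|\ge r$ belongs to $X_0(r)$ if and only if, for every $j\ge0$, the moment $\int p^ju(\theta,p)\,dp$ is a homogeneous polynomial of degree $j$ in $\omega(\theta)$. In particular this holds if $u$ is an even function of $p$ alone.
\end{proposition}

A trigonometric polynomial on $\T$ is understood to be real and $\pi$-periodic. It has the form $P(\theta)=\widetilde P(\omega(\theta))$ with $\widetilde P$ homogeneous of some degree $2\ell'$. Since $P\,\Rad\Delta^{\ell'}w=P\,\partial_p^{2\ell'}\Rad w=\Rad(\widetilde P(\partial)w)$, we have
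\begin{equation}\label{eq:mult}
P\cdot X_{\ell+\ell'}(r)\subset X_\ell(r).
\end{equation}

\begin{definition}[Loop]
A \emph{loop} is a smooth function $W(z,\varphi)$ on $Z\times\R$ that is even and $2\pi$-periodic in $\varphi$. Its mean in $\varphi$ is $\avg W$, and $\|W\|_k:=\sup_\varphi\|W(\cdot,\varphi)\|_k$. We set $W[\lambda](\theta,p):=W(\theta,p,\lambda p)$, which is a function on $Z$ by evenness.
\end{definition}

Suppose that $\avg W=0$ and that $W$ has compact support in $p$. Let $\partial_\varphi^{-1}$ denote the primitive with mean zero. Integration by parts gives, for smooth $u(p)$ and every $j$,
\begin{equation}\label{eq:ibp}
\int u\,W[\lambda]\,dp=(-\lambda)^{-j}\int\bigl(\partial_p^j(u\,\partial_\varphi^{-j}W)\bigr)[\lambda]\,dp .
\end{equation}

We fix a smooth $\eta:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. We also fix a real radial Schwartz function $\Phi$ on $\R^2$ with $\widehat\Phi=1$ near $0$. Convolution in $(\theta,p)$ with $\mu^2\Phi(\mu\,\cdot)$ is denoted by $\cM_\mu$. It preserves functions on $Z$, and for $\mu\ge1$
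\begin{equation}\label{eq:moll}
\|\cM_\mu e\|_0\le\|\Phi\|_{L^1}\|e\|_0,\qquad
\|\cM_\mu e\|_k\le C_k\mu^k\|e\|_0,\qquad
\|e-\cM_\mu e\|_0\le C_k\mu^{-k}\|e\|_k .
\end{equation}

Finally, let $\pi_{qm}(x)$ be the probability weights proportional to $s_{qm}e^{-b_m\cdot x}$. Then
\begin{equation}\label{eq:hess}
\nabla F_q=-\sum_m\pi_{qm}b_m,\qquad
\nabla^2F_q(u,u)=\sum_m\pi_{qm}(b_m\cdot u)^2-(\nabla F_q\cdot u)^2 .
\end{equation}
We call spectrum $q$ \emph{polychromatic} if the vectors $b_m$ with $s_{qm}>0$ are not all proportional. Let $\mathfrak S$ be the family of subsets of $\{1,\dots,Q\}$ with $D-1$ elements. For $S=\{q_1<\dots<q_{D-1}\}$, define $v_S(x)\in\R^D$ by
\[
v_S(x)\cdot u=\det\bigl(\nabla F_{q_1}(x),\dots,\nabla F_{q_{D-1}}(x),u\bigr).
\]
This vector field is bounded and real analytic, and its flow preserves $F_q$ for all $q\in S$.

\section{The convex integration framework}\label{sec:framework}

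We will reduce the construction of images with equal data to the equation
\begin{equation}\label{eq:abstract}
U(z)=\Gamma\bigl(a(z),t(z)\bigr),\qquad z\in Z .
\end{equation}
Here $\Gamma$ is a smooth map from a product of two Euclidean spaces to $\R^N$ with $\Gamma(\cdot,0)=0$. The coefficient $a$ is given and takes values in a compact set $\cA$. The function $t$ is free, while the components of $U$ must be sinograms. We allow $a$ to be singular at the zeros of a trigonometric polynomial $\rho\not\equiv0$ of degree $2\ell_\rho$, with $0\le\rho\le1$. The regular case is $\rho\equiv1$, $\ell_\rho=0$.

\begin{definition}\label{def:sol}
Fix $\ell\ge0$. A \emph{solution of class $C^k$} is a $C^k$ limit $U$ of elements of $X_\ell(1)^N$ that satisfies \eqref{eq:abstract} for some $t$ vanishing on $\{\rho=0\}$. It is \emph{smooth} if it is of class $C^k$ for every $k$.
\end{definition}

\subsection{The iteration and generated schemes}\label{sec:schemes}

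The iteration has two ingredients. The first is a family of loops $\Lambda(a,t,\eps,h,\varphi)$ that shifts the mean of $\Gamma$ by a prescribed amount:
\begin{equation}\label{eq:loop}
\Lambda(a,t,0,h,\varphi)=t,\qquad
\avg{\Gamma(a,\Lambda(a,t,\eps,h,\cdot))}=\Gamma(a,t)+\eps^2(\nu+h).
\end{equation}
The vector $\nu\in\R^N$ is fixed and $h\in\R^N$ is small.

The second ingredient turns a function into a sinogram. Let $u$ be smooth on $Z$ and vanish for $|p|\ge r$, and let $\widehat u$ be its Fourier transform in $p$. Define a real Schwartz function $w$ and a cutoff $\zeta$ by
\begin{equation}\label{eq:w}
\widehat w(\sigma\omega(\theta)):=(-\sigma^2)^{-\ell}\,\eta(|\sigma|/\mu^4)\,\widehat u(\theta,\sigma),
\qquad \zeta(y):=\eta\bigl(3-2\mu(|y|-r)\bigr),
\end{equation}
and put $\Pi_{\ell,r,\mu}u:=\Rad\Delta^\ell(\zeta w)\in X_\ell(r+1/\mu)$. The operator acts on vectors componentwise. Algorithm~\ref{alg} applies the two ingredients alternately.

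\begin{algorithm}[htbp]
\caption{Convex integration in the range of the Radon transform}\label{alg}
\begin{algorithmic}[1]
\STATE \emph{Initialize}: Take an integer $L\ge1$, numbers $\lambda\ge2$, $\delta>0$, $r_0\in(0,1)$, a loop $T_0$, and $U_0\in X_\ell(r_0)^N$. Set
\[
\lambda_n:=\lambda^{8^n},\qquad r_{n+1}:=r_n+2/\lambda_n,\qquad
\chi_n:=\eta(\lambda_n\rho)\,\eta\bigl(2-\lambda_n(|p|-r_n)\bigr).
\]
\STATE \emph{Iterate}: For $n=0,1,\dots$, compute
\begin{align*}
W_n&=\Gamma(a,T_n)-\avg{\Gamma(a,T_n)},\qquad t_{n+1}=T_n[\lambda_{n+1}],\\
V_n&=\rho^L\,\Pi_{\ell+L\ell_\rho,\ r_n+1/\lambda_n,\ \lambda_n}\bigl(\rho^{-L}W_n[\lambda_{n+1}]\bigr),\\
e_{n+1}&=\Gamma(a,t_{n+1})-U_n-V_n,\\
\eps_{n+1}&=\bigl(\|\Phi\|_{L^1}\|e_{n+1}\|_0/\delta\bigr)^{1/2},\qquad
h_{n+1}=-\eps_{n+1}^{-2}\cM_{\lambda_{n+1}}e_{n+1},\\
T_{n+1}&=\Lambda(a,t_{n+1},\eps_{n+1}\chi_{n+1},h_{n+1},\varphi),\\
U_{n+1}&=U_n+V_n+\eps_{n+1}^2\chi_{n+1}^2\nu,
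\end{align*}
where $h_{n+1}:=0$ if $\eps_{n+1}=0$.
\end{algorithmic}
\end{algorithm}

Two choices of $\Gamma$ are needed for spectral CT.

\paragraph{I. Both images vary.}
Fix $x_*\in(0,\infty)^D$. Let $\cA$ consist of the pairs $a=(\psi,c)$ in which $(\psi_S)_{S\in\mathfrak S}$ is a probability vector and $|c|\le1$. For $t=(x,\tau)\in\R^D\times\R^{\mathfrak S}$, let $G(a,t)$ be the value at time $1$ of the solution of
\[
\dot G=\sum_{S\in\mathfrak S}\psi_S\tau_S\,v_S(x_*+x+cG),\qquad G(0)=0 .
\]
Take $N=2D$, $\Gamma(a,t):=(x,G(a,t))$ and $\nu:=0$. By construction,
\begin{equation}\label{eq:schemeI}
F_q(x_*+x+cG)=F_q(x_*+x)\quad\text{if $c=0$, or if $q\in S$ whenever $\psi_S\ne0$.}
\end{equation}

\paragraph{II. One image is prescribed.}
Take $N=D$ and $\nu:=(1,\dots,1)$. By \eqref{eq:hess}, $\nu\cdot\nabla F_q$ is negative and bounded away from zero. So a smooth function $g_q$ on $\R^D\times\R^D$ is defined by
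\begin{equation}\label{eq:gq}
F_q\bigl(x+t+g_q(x,t)\nu\bigr)=F_q(x).
\end{equation}
It satisfies $g_q(x,0)=0$ and $g_q(x,t+c\nu)=g_q(x,t)-c$. Moreover, $g_q(x,t)\le0$ if and only if $F_q(x+t)\le F_q(x)$. Let $\cA$ consist of the triples $a=(x,\phi,\psi)$, with $x$ in a fixed compact set and $\phi,\psi\in[0,1]^Q$, such that $\psi$ is the $q$th coordinate vector whenever $\phi_q\ne0$. Put
\[
\Gamma(a,t):=t+\sum_q\phi_q\,g_q(x,t)\,\nu .
\]
Then $F_q(x+\Gamma(a,t))=F_q(x)$ whenever $a\in\cA$ and $\phi_q=1$.

\subsection{Relationship to existing constructions}

\paragraph{Convex integration.}
Correcting an error by the mean effect of a fast oscillation is the idea of Nash \cite{N54}, and loops with prescribed mean are the basic tool of Gromov's theory \cite{Gr}. We keep the pointwise constraint exact and carry an error in the linear constraint, as De Lellis and Sz\'ekelyhidi do for the Euler equations \cite{DS}. Smoothing the error to avoid a loss of derivatives comes from \cite{N56}. What is specific here is that the linear constraint is the range condition of Proposition~\ref{prop:range}. Oscillations satisfy it up to an error smaller than any power of the frequency, so the limit can be $C^\infty$.

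\paragraph{Weighted Radon transforms.}
Boman \cite{Bo} constructed a smooth positive weight for which the weighted Radon transform is not injective; see also Goncharov and Novikov \cite{GN}. These examples also superpose increasingly fast oscillations, but the weight is chosen after the function that it annihilates. In \eqref{eq:model} the nonlinearity is prescribed and only the images can be chosen.

\paragraph{Sampling of sinograms.}
It is well known that the range condition essentially excludes angular frequencies that are large compared with the detector frequency \cite[Chapter III]{Na}. Lemma~\ref{lem:linear} is a converse statement with control of the support. The use of \eqref{eq:mult} to hide a function from finitely many views is classical as well.

\section{Convergence analysis}\label{sec:conv}

Throughout this section and the corresponding proofs, constants $C$ may depend on the fixed data, on $L$, on orders of differentiation and on the exponent $J$. They never depend on $n$ or $\lambda$.

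\subsection{Basic assumptions}

\begin{assumption}[Loops]\label{ass:loop}
There are $R_0,\delta>0$ and a smooth map $\Lambda$ defined near $\cA\times\{|t|\le R_0\}\times\{|\eps|\le\delta\}\times\{|h|\le\delta\}\times\R$, even and $2\pi$-periodic in $\varphi$, such that \eqref{eq:loop} holds on this set.
\end{assumption}

\begin{assumption}[Coefficient]\label{ass:coef}
The map $a:Z\to\cA$ is smooth on $\{\rho>0\}$, and $|\partial^\alpha a|\le C_\alpha\rho^{-|\alpha|}$ there. If $\nu\ne0$, then $\rho\equiv1$ and $\ell=0$.
\end{assumption}

\begin{assumption}[Initial data]\label{ass:init}
For all large $\lambda$ we are given a loop $T_0$ and $U_0\in X_\ell(r_0)^N$, possibly depending on $\lambda$, with $r_0$ fixed. The loop vanishes unless $|p|\le r_0$ and $\rho\ge1/\lambda$. For all $j,k\ge0$,
\[
|T_0|\le R_0/2,\qquad \|\partial_\varphi^jT_0\|_k\le C\lambda^k,\qquad \|U_0\|_k\le C,\qquad |U_0|\le C\rho^L,
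\]
and $\avg{\Gamma(a,T_0)}=\eta(\lambda\rho)^2U_0$.
\end{assumption}

\subsection{Convergence results}

The first lemma says that fast oscillations are almost sinograms.

\begin{lemma}\label{lem:linear}
Let $\mu\ge2$ and $0<r\le1$. Let $W$ be a loop with $\avg W=0$ that vanishes for $|p|\ge r$ and satisfies $\|W\|_i\le A_i\mu^{i+L}$ for all $i$. Then for all $k,J$,
\[
\bigl\|W[\mu^8]-\Pi_{\ell,r,\mu}(W[\mu^8])\bigr\|_k\le C\mu^{-J},
\]
where $C$ depends only on $k,J,\ell,L$ and the $A_i$.
\end{lemma}
\begin{proof} See Appendix~\ref{pf:linear}. \end{proof}

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{ass:loop}--\ref{ass:init}, Algorithm~\ref{alg} is well defined for all large $\lambda$, and $U_n\in X_\ell(1)^N$. For all $k,J$,
\begin{align}
\|W_n[\lambda_{n+1}]-V_n\|_k&\le C\lambda_n^{-J}&&(n\ge0),\label{eq:est1}\\
\|W_n[\lambda_{n+1}]\|_k&\le C\eps_n\lambda_{n+1}^k&&(n\ge1),\label{eq:est2}\\
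\eps_n&\le C\lambda_{n-1}^{-L/2}&&(n\ge1).\label{eq:est3}
\end{align}
If $\rho\equiv1$, the iterates do not depend on $L$, and for the same $\lambda$ the bound \eqref{eq:est3} holds with every $L$.
\end{lemma}
\begin{proof} See Appendix~\ref{pf:est}. \end{proof}

\begin{theorem}\label{thm:conv}
Let $k\ge1$ and $L\ge130k$, and let Assumptions~\ref{ass:loop}--\ref{ass:init} hold. For all large $\lambda$, the iterates $U_n$ converge to a solution $U$ of class $C^k$, and
\begin{equation}\label{eq:shadow}
\|U-U_0-W_0[\lambda^8]\|_k\le C\lambda^{-k}.
\end{equation}
If $\rho\equiv1$, the solution is smooth.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:conv}. \end{proof}

\begin{corollary}\label{cor:small}
Let Assumptions~\ref{ass:loop} and~\ref{ass:coef} hold, and let $j\ge1$. There are solutions $U$ of class $C^j$ with $\|U\|_j$ arbitrarily small and with no component identically zero. If $\rho\equiv1$, they can be taken smooth.
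\end{corollary}
\begin{proof} See Appendix~\ref{pf:small}. \end{proof}

\section{Application to spectral CT}\label{sec:appl}

We return to \eqref{eq:model}. The first assumption below says that $D$ spectra separate the materials along one ray. The second says that the direction invisible to $D-1$ spectra turns nondegenerately as the beam hardens.

\begin{assumption}[Single-ray invertibility]\label{ass:ray}
For every $S$ with $\#S=D$, the map $(F_q)_{q\in S}$ is injective on $[0,\infty)^D$ and has nonsingular Jacobian there.
\end{assumption}

\begin{assumption}[Nondegenerate beam hardening]\label{ass:hard}
For every $S\in\mathfrak S$, the vectors $v_S,\partial_1v_S,\dots,\partial_Dv_S$ span $\R^D$ at some point.
\end{assumption}

\begin{proposition}\label{prop:ass}
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:ray} holds if, for each $S$ with $\#S=D$, the products
$\det(s_{qm})_{q\in S,m\in I}\,\det(b_m)_{m\in I}$ with $\#I=D$ are not all zero and no two have opposite signs.
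\item[(ii)] For $D=2$, Assumption~\ref{ass:hard} holds if and only if every spectrum is polychromatic.
\item[(iii)] If the $b_m$ span $\R^D$, Assumption~\ref{ass:hard} holds for all spectra outside a proper algebraic subset.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{pf:ass}. The sign condition in (i) is taken from \cite{GPC23}. \end{proof}

\begin{lemma}\label{lem:loops}
Under Assumption~\ref{ass:hard}, scheme I satisfies Assumption~\ref{ass:loop} for a suitable $x_*$. If every spectrum is polychromatic, scheme II satisfies Assumption~\ref{ass:loop} for every $R_0$.
\end{lemma}
\begin{proof} See Appendix~\ref{pf:loops}. \end{proof}

\subsection{Characterization of the sufficient scans}

For $0<\kappa\le\infty$, let $\cF^\kappa$ be the set of bounded nonnegative $f\in H^\kappa(\R^2)^D$ with compact support in $\Omega$. Thus $\cF^\infty$ consists of smooth images, and for $\kappa<1/2$ the class includes piecewise smooth phantoms. Data are compared for every view and almost every $p$.

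\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:ray} and~\ref{ass:hard} hold, and let $\Theta_1,\dots,\Theta_Q\subset\T$ be arbitrary nonempty sets.
\begin{enumerate}
\item[(i)] $K$ is injective on $\cF^\infty$ if and only if some $\theta\in\T$ is an accumulation point of at least $D$ of the sets $\Theta_q$.
\item[(ii)] For $0<\kappa<\infty$, $K$ is injective on $\cF^\kappa$ if and only if no nonzero trigonometric polynomial $P$ satisfies $|P|\le\gamma$ on $\T$.
\end{enumerate}
Sufficiency uses only Assumption~\ref{ass:ray}, and necessity uses only Assumption~\ref{ass:hard}.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:main}. \end{proof}

\subsection{The solution set for separated scans}

When different spectra are used on separated sets of lines, one of the two images can be prescribed. The lines need not form parallel views, so fan-beam scans are included.

Let $Z_1,\dots,Z_Q\subset Z$ be closed sets, and let $B$ be an open disk such that no line meeting $B$ belongs to two of them. For $f\in C_c^\infty(\R^2)^D$ define
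\begin{align*}
\mathcal G(f)&:=\{w\in C_c^\infty(B)^D:\ F_q(\Rad(f+w))=F_q(\Rad f)\text{ on $Z_q$ for all }q\},\\
\mathcal C(f)&:=\{w\in C_c^\infty(B)^D:\ F_q(\Rad(f+w))\le F_q(\Rad f)\text{ on $Z_q$ for all }q\}.
\end{align*}
The set $\mathcal C(f)$ is convex and contains every nonnegative $w\in C_c^\infty(B)^D$.

\begin{theorem}\label{thm:ghost}
Suppose that every spectrum is polychromatic, and let $f\in C_c^\infty(\R^2)^D$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $k$, the set $\mathcal G(f)$ contains nonzero elements of arbitrarily small $C^k$ norm.
\item[(ii)] Every element of $\mathcal C(f)$ is an $H^{-2}$ limit of elements of $\mathcal G(f)$. If $Z_q=\Theta_q\times\R$ for all $q$, then $\mathcal C(f)$ is exactly the $H^{-2}$ closure of $\mathcal G(f)$ in $C_c^\infty(B)^D$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{pf:ghost}. \end{proof}

\begin{remark}
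If all components of $f$ are positive on $\overline B$, the small perturbations in (i) preserve nonnegativity. The approximants in (ii) oscillate strongly and need not preserve it.
\end{remark}

\subsection{Dual-energy configurations}

Let $Q=D=2$, with polychromatic spectra satisfying Assumption~\ref{ass:ray}. Table~\ref{tab} applies Theorem~\ref{thm:main} to five scans. For the quarter turns one has $\gamma\ge\frac12|\sin2\theta|$, and in the last row $\gamma\ge c\sin^{10}\theta$ for some $c>0$. In the fourth row $\gamma(1/n)\le e^{-n}$, so a polynomial dominated by $\gamma$ vanishes to infinite order at $0$. With two monochromatic spectra, all five scans would be sufficient.

\begin{table}[htbp]
\centering
\caption{Injectivity of $K$ for dual-energy scans.}\label{tab}
\begin{tabular}{lcc}
\hline
View sets $\Theta_1$ and $\Theta_2$ & on $\cF^\infty$ & on $\cF^\kappa$, $\kappa<\infty$\\
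\hline
arcs sharing a subarc of positive length & yes & yes\\
$[0,\pi/2]$ and $[\pi/2,\pi]$ & yes & no\\
disjoint closed arcs & no & no\\
$\{1/n\}_{n\ge2}$ and $\{1/n+e^{-n}\}_{n\ge2}$ & yes & yes\\
$\{1/n\}_{n\ge2}$ and $\{1/n+n^{-10}\}_{n\ge2}$ & yes & no\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Linearization does not detect the failure]
Take two disjoint closed arcs of positive length, and a smooth $f$ whose sinogram equals a positive constant vector $x_*$ on the lines meeting $B$ (see Appendix~\ref{pf:main}). For $w$ supported in $B$, the derivative is $K_q'(f)w=\Rad(\nabla F_q(x_*)\cdot w)$ on $\Theta_q\times\R$. So $K'(f)$ is injective on such $w$ by \cite{SSW}. By Theorem~\ref{thm:ghost}(i), the tangential cone condition
\[
\|K(f+w)-K(f)-K'(f)w\|\le c\,\|K(f+w)-K(f)\|
\]
therefore fails in every $C^k$ neighborhood of $f$, for every $c$ and every norm on the data. Inequalities of this type underlie iterative regularization \cite{KNS} and the discrete analysis in \cite[Section 5.1]{GPC21}. They have no continuous counterpart for this scan.
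\end{remark}

\section{Conclusion}\label{sec:concl}

We characterized the view sets that determine the basis images in two-dimensional spectral CT, for any number of materials and in every Sobolev class of positive order. With beam hardening, uniqueness depends on how closely the views of $D$ spectra approach each other. For separated scans it fails at every smooth image, and the solution set is weakly dense in its convex relaxation.

These results concern the continuous noise-free model. They are compatible with the accurate reconstructions reported on fixed pixel grids or under total variation constraints. They show that, for disjoint arcs, a uniqueness theorem must use prior information beyond smoothness, compact support and nonnegativity. We have not classified the scans for merely bounded images or for cone-beam geometry.

\appendix
\section{Theoretical proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{pf:linear}

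Let $u=W[\mu^8]$, and take $w,\zeta$ from \eqref{eq:w}. Then
\[
u-\Pi_{\ell,r,\mu}u=(u-\Rad\Delta^\ell w)+\Rad\Delta^\ell\bigl((1-\zeta)w\bigr).
\]

By the slice theorem, the first term has Fourier transform $(1-\eta(|\sigma|/\mu^4))\widehat u$, which is supported in $|\sigma|\le2\mu^4$. For such $\sigma$, apply \eqref{eq:ibp} to $\partial_\theta^iW$ and the test function $e^{-\mathrm i\sigma p}$. This gives $|\partial_\theta^i\widehat u|\le C\mu^{-8j}\mu^{L+i+4j}$ for every $j$. By Fourier inversion,
\[
\|u-\Rad\Delta^\ell w\|_k\le C\mu^{L+4k+4-4j}.
\]

For the second term, let $y\in\supp(1-\zeta)$, so that $d:=|y|-r\ge1/(2\mu)$. We have
\[
\partial^\alpha w(y)=\lim_{H\to\infty}\frac1{(2\pi)^2}\int_{-r}^r\int_{\R^2}e^{\mathrm i(y\cdot\xi-p|\xi|)}c_H(\xi,p)\,d\xi\,dp,
\]
where
\[
c_H=(\mathrm i\xi)^\alpha(-|\xi|^2)^{-\ell}\,\eta(|\xi|/\mu^4)\bigl(1-\eta(|\xi|/H)\bigr)\,u(\arg\xi,p).
\]
Derivatives in $\xi$ produce only $\theta$-derivatives of $u$, and $\partial_\theta^iu=(\partial_\theta^iW)[\mu^8]$. Hence, uniformly in $H$,
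\[
|\partial_\xi^\beta c_H|\le C\mu^L|\xi|^{|\alpha|}(\mu/|\xi|)^{|\beta|}.
\]
The gradient of the phase is $v=y-p\xi/|\xi|$. It satisfies $|v|\ge d$, and $|\partial_\xi^\beta v|\le C|\xi|^{-|\beta|}$ for $\beta\neq0$. Since $1/d\le2\mu$,
\[
|\partial_\xi^\beta(v/|v|^2)|\le Cd^{-1}(\mu/|\xi|)^{|\beta|}.
\]
Each integration by parts along $v/|v|^2$ therefore gains a factor $\mu/(d|\xi|)$. For $j>|\alpha|+2$ we obtain
\[
|\partial^\alpha w(y)|\le C\mu^L\int_{|\xi|\ge\mu^4}|\xi|^{|\alpha|}\Bigl(\frac{\mu}{d|\xi|}\Bigr)^jd\xi
\le C\mu^{L+4|\alpha|+8-2j}(1+|y|)^{-j},
\]
where we used $1+|y|\le2+d\le5\mu d$. Finally, $\|\zeta\|_i\le C\mu^i$, and every Schwartz function $\widetilde w$ satisfies
$\|\Rad\widetilde w\|_k\le C\max_{|\alpha|\le k}\sup_y(1+|y|)^{k+2}|\partial^\alpha\widetilde w(y)|$.
Taking $j$ large proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{pf:est}

Let $C':=\max\{1,\sup|\partial_t\Lambda|\}$, with the supremum over the set in Assumption~\ref{ass:loop}. Take $\lambda\ge2$ so large that $\lambda^7\ge2C'$ and $\sup_nr_n<1$. Call an index $n\ge1$ admissible if $\|t_n\|_0\le R_0$ and $\eps_n\le\delta$. By \eqref{eq:moll},
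\begin{equation}\label{eq:h}
|h_n|\le\delta,\qquad \|h_n\|_k+\|\chi_n\|_k\le C\lambda_n^k,
\end{equation}
so $T_n$ is defined when $n$ is admissible. In Steps 1--4 we assume that $1,\dots,n$ are admissible and derive bounds with constants independent of $n$. Step 5 closes the induction.

\emph{Step 1: supports.} By induction, $T_n$ vanishes unless $|p|\le r_n+1/\lambda_n$ and $\rho\ge1/\lambda_n$. Indeed, for $n\ge1$ both $\chi_n$ and $t_n$ vanish outside this set. The same support property holds for $t_{n+1}$, $\Gamma(a,T_n)$ and $W_n$. On this set $|\partial^\alpha a|\le C\lambda_n^{|\alpha|}$, and all these functions are smooth.

By \eqref{eq:mult}, $V_n\in X_\ell(r_{n+1})^N$. If $\nu\ne0$, then $\ell=0$ and $\chi_n$ is an even function of $p$, so Proposition~\ref{prop:range} applies to $\chi_n^2$. Hence $U_n\in X_\ell(r_n+1/\lambda_n)^N$, and $e_{n+1}$ vanishes for $|p|\ge r_{n+1}$.

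\emph{Step 2: derivatives of the loops.} We claim that for all $j,k$,
\begin{equation}\label{eq:T}
\|t_{n+1}\|_k\le C\lambda_{n+1}^k,\qquad \|\partial_\varphi^jT_n\|_k\le C\lambda_n^k .
\end{equation}
For $n=0$ this follows from Assumption~\ref{ass:init}. For $n\ge1$, the chain rule and \eqref{eq:h} give the second bound at order $k$ as soon as the first is known for $t_n$ up to order $k$.

We argue by induction on $k$. The case $k=0$ follows from compactness. Let $|\alpha|=k\ge1$. Then $\partial^\alpha t_{n+1}$ is the sum of $(\partial^\alpha T_n)[\lambda_{n+1}]$ and of constant multiples of $\lambda_{n+1}^j(\partial^{\alpha'}\partial_\varphi^jT_n)[\lambda_{n+1}]$, with $j\ge1$ and $|\alpha'|=k-j$. The latter terms are $O(\lambda_{n+1}^k)$ by the induction hypothesis. The same hypothesis gives $\partial^\alpha T_n=\partial_t\Lambda\,\partial^\alpha t_n+O(\lambda_n^k)$. Thus $\|t_{n+1}\|_k\le C'\|t_n\|_k+C\lambda_{n+1}^k$. Since $\lambda^7\ge2C'$,
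\[
\lambda_{n+1}^{-k}\|t_{n+1}\|_k\le\tfrac12\lambda_n^{-k}\|t_n\|_k+C,
\]
which proves \eqref{eq:T}.

By \eqref{eq:loop} we can write $\Gamma(a,\Lambda)-\Gamma(a,t)=\eps\,\Psi(a,t,\eps,h,\varphi)$ with $\Psi$ smooth. For $n\ge1$ this gives
\begin{equation}\label{eq:Psi}
W_n=\eps_n\chi_n\,(\Psi-\avg\Psi)(a,t_n,\eps_n\chi_n,h_n,\varphi).
\end{equation}
Hence $\|\partial_\varphi^jW_n\|_k\le C\eps_n\lambda_n^k$, and \eqref{eq:est2} follows.

\emph{Step 3: the linear error.} By Steps 1 and 2, $\|\rho^{-L}W_n\|_k\le C\lambda_n^{k+L}$. Put $d_n:=W_n[\lambda_{n+1}]-V_n$. Lemma~\ref{lem:linear} with $\mu=\lambda_n$ gives
\begin{equation}\label{eq:d}
d_n=\rho^Ld_n',\qquad \|d_n'\|_k\le C\lambda_n^{-J},
\end{equation}
which proves \eqref{eq:est1}.

\emph{Step 4: the total error.} Let $E_n:=\avg{\Gamma(a,T_n)}-U_n$. The definitions and \eqref{eq:loop} yield
\[
e_{n+1}=E_n+d_n,\qquad E_0=(\eta(\lambda\rho)^2-1)U_0,\qquad
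E_n=e_n-\chi_n^2\cM_{\lambda_n}e_n\quad(n\ge1).
\]
We have $\|E_0\|_k\le C\lambda^k$ and $\|E_0\|_0\le C\lambda^{-L}$. For $n\ge1$, admissibility gives $\|e_n\|_0\le C$. So \eqref{eq:moll} implies $\|e_{n+1}\|_k\le\|e_n\|_k+C\lambda_n^k$. Summing, we get $\|e_n\|_k\le C\lambda_{n-1}^k$ for $k\ge1$. Taking $k=2L$ in \eqref{eq:moll},
\[
\|e_n-\cM_{\lambda_n}e_n\|_0\le C(\lambda_{n-1}/\lambda_n)^{2L}\le C\lambda_n^{-L}.
\]

Now write $E_n=\chi_n^2(e_n-\cM_{\lambda_n}e_n)+(1-\chi_n^2)e_n$. By Step 1, the last term vanishes outside $\{\rho<2/\lambda_n\}$. If this set is nonempty, then $\nu=0$. On this set $t_n$ and $W_0,\dots,W_{n-1}$ vanish, because $2/\lambda_n<1/\lambda_{n-1}$. So there
\[
e_n=-U_0-\sum_{i<n}V_i=-U_0+\sum_{i<n}d_i,
\]
and \eqref{eq:d} gives $|e_n|\le C\rho^L\le C\lambda_n^{-L}$. Altogether $\|e_{n+1}\|_0\le C\lambda_n^{-L}$, which is \eqref{eq:est3}.

\emph{Step 5: admissibility.} We have $\|t_1\|_0\le R_0/2$, and for $1\le i\le n$
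\begin{equation}\label{eq:tinc}
\|t_{i+1}-t_i\|_0\le\|T_i-t_i\|_0\le C\eps_i .
\end{equation}
By Step 4, $\sum_{i\le n+1}\eps_i\le C\lambda^{-L/2}$. Hence $n+1$ is admissible once $\lambda$ exceeds a threshold independent of $n$.

If $\rho\equiv1$, neither the algorithm nor Assumption~\ref{ass:init} involves $L$. Once all indices are admissible, Steps 1--4 apply with any $L$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{pf:conv}

For $n\ge1$ we have $\lambda_{n+1}=\lambda_{n-1}^{64}$. Lemma~\ref{lem:est} gives
\[
\|V_n\|_k+\|\eps_n^2\chi_n^2\nu\|_k\le C\lambda_{n-1}^{64k-L/2}+C\lambda_n^{-k}\le C\lambda_{n-1}^{-k}.
\]
Hence $U_n$ converges in $C^k$ to some $U$, and \eqref{eq:shadow} follows from \eqref{eq:est1} with $n=0$. By \eqref{eq:tinc}, $t_n$ converges uniformly to some $t$, which vanishes on $\{\rho=0\}$. Since $e_n\to0$, the limit of $\Gamma(a,t_{n+1})=U_n+V_n+e_{n+1}$ is \eqref{eq:abstract}. If $\rho\equiv1$, the last assertion of Lemma~\ref{lem:est} gives convergence of the same sequence in every $C^k$. \qed

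\subsection{Proof of Corollary~\ref{cor:small}}\label{pf:small}

Put $k=16j+3$, $L=130k$, $r_0=1/2$ and $\eps=\lambda^{-8j-1}$. Choose a nonzero $u\in X_{\ell+L\ell_\rho}(1/4)$ with $\|u\|_0\le\delta/\sqrt N$, and set $h:=\rho^Lu\,(1,\dots,1)$. By \eqref{eq:mult}, $h\in X_\ell(1/4)^N$. Let $\chi(p)$ be an even cutoff with values in $[0,1]$ that equals $1$ for $|p|\le1/3$ and $0$ for $|p|\ge1/2$. Then
\[
T_0:=\Lambda\bigl(a,0,\eps\chi\,\eta(\lambda\rho),h,\varphi\bigr),\qquad U_0:=\eps^2(\chi^2\nu+h)
\]
satisfy Assumption~\ref{ass:init}, by \eqref{eq:loop} and $\chi^2h=h$. The factorization used in \eqref{eq:Psi} gives $\|\partial_\varphi^{i'}W_0\|_i\le C\eps\lambda^i$ for all $i,i'$.

Let $U$ be the solution given by Theorem~\ref{thm:conv}. By \eqref{eq:shadow},
\[
\|U\|_j\le C(\eps^2+\eps\lambda^{8j}+\lambda^{-k})\longrightarrow0\qquad(\lambda\to\infty),
\]
and $\eps^{-2}U=\chi^2\nu+h+\eps^{-2}W_0[\lambda^8]+O(\lambda^{-1})$. By \eqref{eq:ibp}, the oscillating term tends to zero in the sense of distributions. No component of $\chi^2\nu+h$ vanishes identically, because no component of $h$ does and $h=0$, $\chi=1$ at $|p|=1/3$. So the same is true of $U$ for large $\lambda$. \qed

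\subsection{Proof of Proposition~\ref{prop:ass}}\label{pf:ass}

(i) By the mean value theorem for the exponential,
\[
e^{F_q(x)}-e^{F_q(x')}=-\sum_ms_{qm}c_m\,b_m\cdot(x-x'),
\]
where the numbers $c_m>0$ do not depend on $q$. By the Cauchy--Binet formula and the sign condition, the matrix with rows $\sum_ms_{qm}c_mb_m$, $q\in S$, is nonsingular for all positive $c_m$. This proves injectivity. The choice $c_m=e^{-b_m\cdot x}$ shows that the Jacobian is nonsingular.

(ii) Here $v_{\{q\}}$ is $\nabla F_q$ rotated by a right angle. By \eqref{eq:hess}, a vector $u$ is orthogonal to $\nabla F_q$ and to the columns of $\nabla^2F_q$ if and only if $b_m\cdot u=0$ whenever $s_{qm}>0$. A nonzero such $u$ exists exactly when the spectrum is not polychromatic.

(iii) Multiplying $v_S$ by a nonvanishing function does not change the span in Assumption~\ref{ass:hard}. So in the definition of $v_S$ we may replace $\nabla F_q$ by $\sum_ms_{qm}e^{-b_m\cdot x}b_m$. The $D\times D$ minors of $(v_S,\partial_1v_S,\dots,\partial_Dv_S)$ at $x=0$ are then polynomials in the $s_{qm}$. It suffices to find one choice of spectra for which they do not all vanish.

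Relabel so that $S=\{1,\dots,D-1\}$ and $b_1,\dots,b_D$ is a basis, with dual basis $b_1^*,\dots,b_D^*$. Take $s_{qq}=s_{qD}=1/2$ for $q\in S$. Then $v_S$ is a nonvanishing multiple of
\[
\sum_{m<D}e^{b_m\cdot x}b_m^*-e^{b_D\cdot x}b_D^* .
\]
The derivatives of this field along $b_1^*,\dots,b_D^*$ span $\R^D$. \qed

\subsection{Proof of Lemma~\ref{lem:loops}}\label{pf:loops}

\emph{Scheme I.} By analyticity, each spanning condition in Assumption~\ref{ass:hard} holds on an open dense set. Choose $x_*\in(0,\infty)^D$ at which all of them hold. Let $\mathbf e_j$ be the coordinate vectors of $\R^D$. For $Y=(\beta_0,\beta,\alpha_1,\dots,\alpha_D)\in\R^D\times(\R^{\mathfrak S})^{D+1}$, consider
\[
T=t+\eps\sum_{j=1}^D(\mathbf e_j,\alpha_j)\cos j\varphi+\eps^2(\beta_0,\beta),\qquad
H(a,t,\eps,Y):=\frac{\avg{\Gamma(a,T)}-\Gamma(a,t)}{\eps^2}.
\]
The numerator and its $\eps$-derivative vanish at $\eps=0$, so $H$ is smooth. From
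$G=\sum_S\psi_S\tau_Sv_S(x_*+x)+O(|\tau|^2)$ we get
\[
H(a,0,0,Y)=\Bigl(\beta_0,\ \sum_S\psi_S\Bigl(\beta_Sv_S(x_*)+\frac12\sum_j\alpha_{jS}\,\partial_jv_S(x_*)\Bigr)+O(|\alpha|^2)\Bigr).
\]
Thus $H(a,0,0,0)=0$. The matrix $A(a):=\partial_YH(a,0,0,0)$ is surjective for $a$ near $\cA$, because some $\psi_S$ is nonzero.

Substitute $Y=A^{\mathsf T}(AA^{\mathsf T})^{-1}u$ with $u\in\R^{2D}$. Then $\partial_uH$ is the identity at $(t,\eps,u)=0$. By the implicit function theorem and the compactness of $\cA$, the equation $H=h$ has a unique small solution $u(a,t,\eps,h)$ for $a$ near $\cA$ and small $(t,\eps,h)$, and this solution is smooth. The corresponding $T$ is the required $\Lambda$, with $R_0=\delta$ small.

\emph{Scheme II.} Since spectrum $q$ is polychromatic, there is a vector $\xi_q$ such that $(b_m\cdot\xi_q)/(b_m\cdot\nu)$ is not constant on $\{m:s_{qm}>0\}$. Let primes denote derivatives in $t$ along $\xi_q$, and put $v=\xi_q+g_q'\nu$. Differentiating \eqref{eq:gq} twice and using \eqref{eq:hess}, we find
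\[
\nabla F_q\cdot v=0,\qquad
g_q''=\frac{\sum_m\pi_{qm}(b_m\cdot v)^2}{\sum_m\pi_{qm}\,b_m\cdot\nu}>0 .
\]
Therefore the function
\[
A\longmapsto\avg{g_q(x,t+A\xi_q\cos\varphi)}-g_q(x,t)
\]
is even, vanishes at $0$ and has positive second derivative on $\R$. By Taylor's formula it equals $A^2c_q(x,t,A)$ with $c_q$ smooth and positive. The map $A\mapsto A\sqrt{c_q}$ is odd and unbounded, and its derivative is positive everywhere. Its inverse $A_q(x,t,u)$ is smooth in all variables, vanishes at $u=0$, and satisfies
\[
\avg{g_q(x,t+A_q(x,t,u)\,\xi_q\cos\varphi)}=g_q(x,t)+u^2 .
\]
For $u\in\R^Q$ put $\Lambda_0(a,t,u,\varphi):=t+\sum_q\psi_qA_q(x,t,u_q)\,\xi_q\cos\varphi$. By the definition of $\cA$,
\begin{equation}\label{eq:jensen}
\avg{\Gamma(a,\Lambda_0(a,t,u,\cdot))}=t+\sum_q\phi_q\bigl(g_q(x,t)+u_q^2\bigr)\nu\qquad(a\in\cA).
\end{equation}

We have $|\nabla_tg_q|=|\nabla F_q|/|\nu\cdot\nabla F_q|\le1$. So for $|h|\le\delta:=1/2$, the functions
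\[
t':=t+\eps^2(\nu+h),\qquad
u_q:=\eps\Bigl(1-\int_0^1\nabla_tg_q(x,t+c\,\eps^2h)\cdot h\,dc\Bigr)^{1/2}
\]
are smooth, and $u_q^2=g_q(x,t)-g_q(x,t')$. By \eqref{eq:jensen}, $\Lambda:=\Lambda_0(a,t',u,\varphi)$ satisfies \eqref{eq:loop} for all $t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\emph{Sufficiency.} Let $f,f'\in\cF^\kappa$ have the same data. Put $w=f-f'$ and $u_q=F_q(\Rad f)-F_q(\Rad f')$ on all of $Z$. Both sinograms take values in a compact subset of $[0,\infty)^D$. An injective immersion has a Lipschitz inverse on a compact set, so Assumption~\ref{ass:ray} gives
\begin{equation}\label{eq:lower}
|\Rad w|\le C\sum_{q\in S}|u_q|\qquad(\#S=D).
\end{equation}
For a component $w_d$, consider the moments
\[
m_j(\theta):=\int p^j\,\Rad w_d(\theta,p)\,dp=\int(y\cdot\omega(\theta))^jw_d(y)\,dy .
\]
They are polynomials in $\omega(\theta)$. If all of them vanish, then $w_d$ is orthogonal to every polynomial, and so $w_d=0$.

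For (i), let $\theta_0$ be an accumulation point of $\Theta_q$ for all $q$ in a set $S$ with $\#S=D$. For $q\in S$ and each $p$, the zeros of the smooth function $u_q(\cdot,p)$ accumulate at $\theta_0$. Hence all its derivatives vanish there. By Taylor's formula and \eqref{eq:lower}, $|m_j(\theta)|\le C_{j,n}|\theta-\theta_0|^n$ for all $n$. Thus $m_j=0$.

For (ii), we may assume $\kappa\le1$. Let $O_\vartheta$ be the rotation by $\vartheta$. Since $f$ has compact support, interpolation between $L^2$ and $H^1$ gives $\|f\circ O_\vartheta-f\|_{L^2}\le C|\vartheta|^\kappa$. Consequently
\[
\|\Rad f(\theta+\vartheta,\cdot)-\Rad f(\theta,\cdot)\|_{L^1}\le\|f\circ O_\vartheta-f\|_{L^1}\le C|\vartheta|^\kappa,
\]
and likewise for $f'$. As $F_q$ is Lipschitz, $\|u_q(\theta,\cdot)\|_{L^1}\le C\dist(\theta,\Theta_q)^\kappa$. By \eqref{eq:lower} and \eqref{eq:gap}, $|m_j|\le C_j\gamma^\kappa$. If $2n\kappa\ge1$, then $m_j^{2n}$ is a trigonometric polynomial on $\T$ bounded by a multiple of $\gamma$. By hypothesis it is zero.

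\emph{Necessity.} Replacing $f$ by $cf(y_0+c\,\cdot)$ with $c>0$ preserves directions and the integrals over corresponding lines. So we may assume $B_2\subset\Omega$. We first construct nonzero trigonometric polynomials $\rho$ and $P_*$ with values in $[0,1]$, and a probability vector $\psi(\theta)$ indexed by $\mathfrak S$. We require that $a=(\psi,P_*)$ satisfy Assumption~\ref{ass:coef}, and that
\begin{equation}\label{eq:partition}
\theta\in\Theta_q,\quad\rho(\theta)P_*(\theta)\psi_S(\theta)\ne0\quad\Longrightarrow\quad q\in S .
\end{equation}

Suppose that the condition in (i) fails. Every $\theta\in\T$ then has an open neighborhood $I_\theta$ and a set $S(\theta)\in\mathfrak S$ such that $\Theta_q\cap I_\theta\subset\{\theta\}$ for all $q\notin S(\theta)$. Take a finite subcover $I_{\theta_1},\dots,I_{\theta_\ell}$ and a smooth partition of unity subordinate to it. Let $\psi_S$ be the sum of the members with $S(\theta_i)=S$. Then \eqref{eq:partition} holds with $\rho\equiv1$ and
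\[
P_*(\theta):=\prod_{i=1}^\ell\sin^2(\theta-\theta_i),
\]
which has degree $2\ell$.

Suppose instead that $|P|\le\gamma$ for some $P\ne0$. Take $P_*\equiv1$, $\ell=0$ and $\rho=cP^2$, with $c>0$ so small that $\rho\le\min\{1,\gamma\}$ and $|\rho'|\le1/2$. For each $\vartheta$, at most $D-1$ indices $q$ satisfy $\dist(\vartheta,\Theta_q)<\rho(\vartheta)$. Let $S(\vartheta)$ be the first member of $\mathfrak S$, in a fixed order, that contains all of them. This is a measurable $\pi$-periodic function. Choose a smooth $\varpi\ge0$ supported in $[-1/2,1/2]$ with integral $1$. Where $\rho(\theta)>0$, put
\[
\psi_S(\theta):=\int_{\{\vartheta\in\R:\,S(\vartheta)=S\}}\varpi\Bigl(\frac{\theta-\vartheta}{\rho(\theta)}\Bigr)\frac{d\vartheta}{\rho(\theta)} .
\]
At the zeros of $\rho$, let $\psi$ be any probability vector. Then $\sum_S\psi_S=1$, and differentiation under the integral gives $|\psi_S^{(j)}|\le C_j\rho^{-j}$. If $\rho(\theta)\psi_S(\theta)\ne0$, there is $\vartheta$ with $S(\vartheta)=S$ and $|\theta-\vartheta|\le\rho(\theta)/2$. Then $\rho(\vartheta)\ge\frac34\rho(\theta)>|\theta-\vartheta|$. So $\theta\in\Theta_q$ implies $q\in S$, which is \eqref{eq:partition}.

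In both cases, apply Lemma~\ref{lem:loops} and Corollary~\ref{cor:small} to scheme I with this $a$ and $\ell$. Take $j=3$ in the first case, and an integer $j\ge\kappa+3$ in the second. We obtain a solution $U=(x,G)$ with $\|U\|_j$ as small as we wish and $G\not\equiv0$. By Definition~\ref{def:sol}, \eqref{eq:mult} and \eqref{eq:inverse},
\[
x=\Rad w,\qquad P_*G=\Rad w',
\]
where $w,w'$ are supported in $B_1$ and are small in $C^{j-3}$. In the first case they are smooth. Moreover $w'\ne0$, because $G$ is continuous and $P_*$ has finitely many zeros.

It remains to add a background. Choose $0\le\beta\in C_c^\infty((1,4))$ with integral $1$, and set
\[
f_0(y):=\frac1\pi\int\beta(r)\,(r-|y|^2)_+^{-1/2}\,dr=\frac1\pi\int_0^\infty\beta(r+|y|^2)\,r^{-1/2}\,dr .
\]
This function is smooth, nonnegative, supported in $B_2$ and positive on $B_1$. The integral of $(r-|y|^2)_+^{-1/2}$ over a line with $p^2<r$ is $\pi$. Hence $\Rad f_0=1$ for $|p|\le1$.

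Put $f:=f_0x_*+w$ and $f':=f+w'$. For small $U$, these are distinct elements of $\cF^\infty$ in the first case and of $\cF^\kappa$ in the second. Their sinograms agree for $|p|>1$, and also where $\rho=0$, since $t=0$ there. On all other lines,
\[
\Rad f=x_*+x,\qquad \Rad f'=x_*+x+P_*G .
\]
By \eqref{eq:schemeI} and \eqref{eq:partition}, $K(f)=K(f')$. \qed

\subsection{Proof of Theorem~\ref{thm:ghost}}\label{pf:ghost}

Rescaling as in Appendix~\ref{pf:main}, we may assume $B_1\subset B$. In (ii) we may also assume that the given $w\in\mathcal C(f)$ is supported in $B_r$ with $r<1$. The sets $Z_q':=Z_q\cap\{|p|\le1\}$ are compact and pairwise disjoint. Choose $\phi_q,\psi_q\in C_c^\infty(Z;[0,1])$ such that $\phi_q=1$ on $Z_q'$, $\psi_q=1$ on $\supp\phi_q$, and the $\psi_q$ have disjoint supports. These supports can be placed in any prescribed neighborhoods of the $Z_q'$.

We use scheme II with $a=(\Rad f,\phi,\psi)$, $\rho\equiv1$ and $\ell=0$. By \eqref{eq:inverse} and \eqref{eq:gq}, every smooth solution is the sinogram of an element of $\mathcal G(f)$. So (i) follows from Lemma~\ref{lem:loops} and Corollary~\ref{cor:small} with $j=k+3$.

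For (ii), fix $c>0$ and $r_0\in(r,1)$. Let $\chi(p)$ be an even cutoff that equals $1$ for $|p|\le r$ and $0$ for $|p|\ge r_0$. By Proposition~\ref{prop:range}, $\chi^2=\Rad w_0$ for a smooth $w_0$ supported in $B_{r_0}$. Put
\[
U_0:=\Rad(w+cw_0\nu)=\Rad w+c\chi^2\nu .
\]
Since $w\in\mathcal C(f)$, the open set $O_q:=\{g_q(\Rad f,\Rad w)<c\}$ contains $Z_q'$. We choose $\supp\psi_q\subset O_q$. On $O_q$ the function
\[
u_q:=\chi\,\bigl(c-g_q(\Rad f,\Rad w)\bigr)^{1/2}
\]
is smooth. As $\Rad w=0$ wherever $\chi\ne1$, we have $g_q(\Rad f,U_0)=-u_q^2$ on $O_q$.

The loop $T_0:=\Lambda_0(a,U_0,u,\varphi)$ uses $u_q$ only on $\supp\psi_q$. It vanishes for $|p|\ge r_0$, and $\avg{\Gamma(a,T_0)}=U_0$ by \eqref{eq:jensen}. These data do not depend on $\lambda$, and they satisfy Assumption~\ref{ass:init} once $R_0$ is large. Theorem~\ref{thm:conv} with $k=1$ gives $w_\lambda\in\mathcal G(f)$ with
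\[
\Rad w_\lambda=U_0+W_0[\lambda^8]+O(\lambda^{-1}).
\]
By the slice theorem and \eqref{eq:ibp}, the Fourier transforms of $w_\lambda$ are uniformly bounded and converge pointwise to that of $w+cw_0\nu$. Dominated convergence gives convergence in $H^{-2}$. Letting $c\to0$ proves the first assertion of (ii).

Conversely, let $Z_q=\Theta_q\times\R$, and let $w_i\in\mathcal G(f)$ converge in $H^{-2}$ to $w\in C_c^\infty(B)^D$. For $\theta\in\Theta_q$, convexity gives
\[
F_q(\Rad f)\ge F_q(\Rad(f+w))+\nabla F_q(\Rad(f+w))\cdot\Rad(w_i-w).
\]
Integrate in $p$ against a nonnegative test function. The last term becomes the pairing of $w_i-w$ with a fixed smooth function on $\overline B$, so it tends to zero. Hence $w\in\mathcal C(f)$. \qed

\begin{thebibliography}{99}

\bibitem{Al} R.~E. Alvarez. Invertibility of the dual energy x-ray data transform. \emph{Med. Phys.}, 46:93--103, 2019.

\bibitem{AM} R.~E. Alvarez and A.~Macovski. Energy-selective reconstructions in X-ray computerized tomography. \emph{Phys. Med. Biol.}, 21:733--744, 1976.

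\bibitem{BT} G.~Bal and F.~Terzioglu. Uniqueness criteria in multi-energy CT. \emph{Inverse Problems}, 36:065006, 2020.

\bibitem{Bo} J.~Boman. An example of non-uniqueness for a generalized Radon transform. \emph{J. Anal. Math.}, 61:395--401, 1993.

\bibitem{CZSXP} B.~Chen, Z.~Zhang, E.~Y. Sidky, D.~Xia, and X.~Pan. Image reconstruction and scan configurations enabled by optimization-based algorithms in multispectral CT. \emph{Phys. Med. Biol.}, 62:8763--8793, 2017.

\bibitem{CZXSP} B.~Chen, Z.~Zhang, D.~Xia, E.~Y. Sidky, and X.~Pan. Dual-energy CT imaging over non-overlapping, orthogonal arcs of limited-angular ranges. \emph{J. X-Ray Sci. Technol.}, 29:975--985, 2021.

\bibitem{CP} X.~Chen and A.~Pananjady. Signal recovery in the polychromatic computed tomography model: Injectivity and complexity. arXiv:2609.23040, 2026.

\bibitem{DS} C.~De~Lellis and L.~Sz\'ekelyhidi, Jr. Dissipative continuous Euler flows. \emph{Invent. Math.}, 193:377--407, 2013.

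\bibitem{GC} Y.~Gao and C.~Chen. AFIRE: Accurate and fast image reconstruction algorithm for geometric-inconsistent multispectral CT. arXiv:2505.24793, 2025.

\bibitem{GPC21} Y.~Gao, X.~Pan, and C.~Chen. An extended primal-dual algorithm framework for nonconvex problems with application to nonlinear imaging. arXiv:2109.07174, 2021.

\bibitem{GPC23} Y.~Gao, X.~Pan, and C.~Chen. Solution existence, uniqueness, and stability of discrete basis sinograms in multispectral CT. arXiv:2305.03330, 2023.

\bibitem{GN} F.~O. Goncharov and R.~G. Novikov. A breakdown of injectivity for weighted ray transforms in multidimensions. arXiv:1711.06163, 2017.

\bibitem{Gr} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{He} S.~Helgason. \emph{The Radon Transform}. Birkh\"auser, second edition, 1999.

\bibitem{KNS} B.~Kaltenbacher, A.~Neubauer, and O.~Scherzer. \emph{Iterative Regularization Methods for Nonlinear Ill-Posed Problems}. Walter de Gruyter, 2008.

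\bibitem{Le} Z.~H. Levine. Nonuniqueness in dual-energy CT. \emph{Med. Phys.}, 44:e202--e206, 2017.

\bibitem{N54} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

\bibitem{N56} J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63:20--63, 1956.

\bibitem{Na} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. SIAM, 2001.

\bibitem{SSW} K.~T. Smith, D.~C. Solmon, and S.~L. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. \emph{Bull. Amer. Math. Soc.}, 83:1227--1270, 1977.

\bibitem{ZC} Z.~Zhang and C.~Chen. Efficient and accurate image reconstruction for geometric-inconsistent multispectral CT with ray-dependent energy spectra. arXiv:2606.20395, 2026.

\end{thebibliography}

\end{document}
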